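# Converse Duality in Partially Ordered Banach Spaces and the Density of Pure States

Claude

*Autonomous unpublished manuscript*

**Summary.** Ritter [16] attached to a minimization problem with values in a partially ordered Banach space a dual problem whose values are lower bounds for all primal values. We ask for which ordering cones every upper bound of the dual values lies above some primal value. This property implies the converse duality theorem.

We consider closed, normal, generating cones, and feasible differentiable convex problems in $n$ real variables whose linearized constraints define bounded sets. If the cone has interior points, the property holds exactly when every face of dimension at most $n$ of the state space lies in the closure of the pure states. For the space $L^p(M)$ of a von Neumann algebra $M\ne\mathbb C$, both the property and the converse duality theorem hold for all $n$ if $M$ is a factor of type II or III, precisely for $n\le 2$ if $M$ is a factor of type I, and for no $n$ otherwise. Among separable spaces whose cone has interior points, just two combine the property, for all $n$, with the direct duality theorem for scalar constraints: the real line and the space of continuous affine functions on the Poulsen simplex.

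## 1. Statement of the Problem

Throughout, $Y_0\neq\{0\}$ and $Y$ are real Banach spaces ordered by closed convex cones $K_0$ and $K$. The cone $K$ has interior points. The cone $K_0$ is normal, and $K_0-K_0=Y_0$. (In [16], $K_0-K_0$ need only be dense, but $Y_0$ is reflexive.) The dual cones are $K_0^*$ and $K^*$, and $q\otimes\eta$ is the operator $y\mapsto\eta(y)q$. For $S\subset Y_0$ we write $S^l$ and $S^u$ for the sets of lower and upper bounds of $S$.

If $K_0$ has an interior point $e$, the weak\* compact convex set $Q=\{f\in K_0^*\mid f(e)=1\}$ is the *state space*. Its extreme points are the *pure states*.

Let $X=\mathbb R^n$, $n\ge1$. Let $F:X\to Y_0$ be convex and $g:X\to Y$ concave, both Fréchet differentiable. Several constraints can be merged into one by taking products. We speak of *scalar constraints* if $Y=\mathbb R^m$ with its usual order. Put

$$R=\{x\mid g(x)\ge0\},\qquad L(x,T)=F(x)-Tg(x),$$

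$$\Omega=\{(x,T)\mid T\ge0,\ F'(x)=Tg'(x)\},\qquad D=L(\Omega),$$

where $T$ ranges over the bounded operators from $Y$ to $Y_0$. The primal problem (PP) of [16] asks for a least element of $F(R)$, and the dual problem (DP) for a greatest element of $D$.

If $(x,T)\in\Omega$, convexity gives $L(u,T)\ge L(x,T)$ for all $u$. This yields weak duality, $D\subset F(R)^l$, and hence

$$F(R)+K_0\ \subset\ F(R)^{lu}\ \subset\ D^u. \tag{1}$$

Let $F_x(u)=F(x)+F'(x)(u-x)$, and define $g_x$ in the same way. We use the following qualification.

**Condition (B).** The set $R$ is not empty, and $R_x=\{u\mid g_x(u)\ge0\}$ is bounded for every $x\in X$.

Since $R\subset R_x$, the set $R$ is then compact. For affine $g$, (B) says only that $R$ is nonempty and bounded. It also holds for every feasible problem whose constraints include upper and lower bounds on the variables.

For a real objective, absence of a duality gap means equality in (1). For a vector objective one expects a loss of information. In $\mathbb R^2$ with the coordinate order, for instance, the lower bounds of $F(R)$ record only the two separate minima. We ask for which cones nothing is lost.

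**Definition.** *Complete duality* holds in $n$ variables if $D^u=F(R)+K_0$ for every problem on $\mathbb R^n$ satisfying (B). *Converse duality* holds in $n$ variables if, for every such problem whose DP has an optimal solution with value $d$, there is an $x_0\in R$ with $F(x_0)=d$.

Both are properties of $K_0$. By weak duality, $x_0$ then solves the PP, and complete duality implies converse duality. Complete duality is informative even when neither problem is solvable: it identifies the minimal upper bounds of $D$ with the Pareto minimal points of $F(R)$. Each property passes from $n+1$ to $n$ variables, because adding an idle variable $t$ with constraints $0\le t\le1$ replaces $D$ by $D-K_0$.

Duality for least values has also been studied by Craven [4] and, in order complete lattices, by Zowe [19]. In a lattice of dimension at least two, both of our properties fail (apply Lemma (4.1) to two disjoint positive elements). Other vector duals, such as those in [3, 11], are built for Pareto solutions, and their values need not be lower bounds. We know of no earlier determination of the cones having either property.

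On the order theoretic side, the closest results are Kadison's antilattice theorem [12], its extension to countable weak-operator compact sets of operators [9], and van Haandel's theory of Riesz\* homomorphisms [10, 13]. Van Haandel showed that a state $f$ is a limit of pure states exactly when $f(d)\ge\min f(S)$ for all finite $S$ and all $d\in S^{lu}$. The version for two-point sets is studied in [2].

## 2. The Constraint Qualification for the Dual Problem

The converse duality theorem of [16] holds for all the cones considered there, under the following hypothesis on $(x_1,T_1)\in\Omega$. There is a continuously differentiable mapping $h$, defined near $T_1$, with $h(T_1)=x_1$ and $(h(T),T)\in\Omega$ whenever $T\ge0$. We first show that for convex vector problems this covers only unconstrained minima. Here $X$ may be any Banach space. We make no claim about the pseudo-convex problems also admitted in [16].

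**Theorem (2.1).** *Let $\dim Y_0\ge2$, with $F$ convex and $g$ concave. If $(x_1,T_1)$ satisfies the hypothesis above, then $F'(x_1)=0$. Thus $F(x)\ge F(x_1)$ for all $x\in X$.*

*Proof.* Choose linearly independent $q_1,q_2\in K_0$ and any $\eta\in K^*$. For $t$ in a small square $[0,\varepsilon]^2$ put

$$T(t)=T_1+(t_1q_1+t_2q_2)\otimes\eta,\qquad \psi(t)=L(h(T(t)),T(t)),\qquad \gamma(t)=\eta g(h(T(t))).$$

The chain rule and dual feasibility give $\partial\psi/\partial t_i=-\gamma q_i$. Take $f\in Y_0^*$ with $f(q_1)=1$ and $f(q_2)=0$. Then $f\psi$ does not depend on $t_2$, so neither does $\gamma=-\partial(f\psi)/\partial t_1$. Therefore

$$\psi(0,\varepsilon)=\psi(0,0)-\varepsilon\gamma(0,0)q_2=L(x_1,T(0,\varepsilon)).$$

The left side is the least value of $L(\cdot,T(0,\varepsilon))$. Hence this mapping, like $L(\cdot,T_1)$, has derivative zero at $x_1$. Subtraction gives $\eta g'(x_1)=0$. Taking $\eta=\varphi T_1$, we get $\varphi F'(x_1)=0$ for every $\varphi\in K_0^*$, and so $F'(x_1)=0$. ∎

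Condition (B) will take the place of this hypothesis. It cannot be weakened to compactness of $R$ together with Slater's condition, for any cone with $\dim Y_0\ge 2$. With $q_1,q_2$ as above, let

$$g(\xi_1,\xi_2)=1-\xi_1^2-\xi_2^2,\qquad F(\xi_1,\xi_2)=\tfrac12\sigma^2q_1-\xi_2q_2,\qquad \sigma=\xi_1+\xi_2-2 .$$

A multiplier is a vector $q\ge0$ with $\sigma q_1=-2\xi_1q$ and $\sigma q_1-q_2=-2\xi_2q$. Independence forces $\sigma=0$, and then $\xi=(0,2)$ and $q=q_2/4$. Thus $D=\{-\frac54q_2\}$, whereas $F\ge-q_2$ on $R$.

## 3. The Duality Theorems

The first lemma reduces a nonlinear problem, with any constraint cone, to $n+1$ points of $Y_0$.

**Lemma (3.1).** *Assume (B). Let $d\in D^u$ and $f\in K_0^*$ satisfy $f(d)<\min_R fF$. Then there are $w_0,\dots,w_n\in Y_0$ with*

$$d\in\{w_0,\dots,w_n\}^{lu}\qquad\text{and}\qquad f(w_i)>f(d)\quad\text{for all } i.$$

*Proof.* 1. Put $\phi=fF$ and $c=f(d)$. We first find $x$ such that $fF_x>c$ on $R_x$.

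Let $B$ be a closed ball with $R$ in its interior. The compact set $C=\partial B\cup\{u\in B\mid\phi(u)\le c\}$ misses $R$, so it is covered by the open sets $\{\eta g<0\}$, $\eta\in K^*$. Hence there are finitely many functions $\gamma_j$ of the form $\eta g$, and a $\delta>0$, such that $\min_j\gamma_j<-\delta$ on $C$.

The closed convex set $R'=\{u\mid\gamma_j(u)\ge-\delta\text{ for all }j\}$ contains $R$ and misses $C$. So $R'\subset B$, and $\phi>c$ on $R'$. Let $x$ minimize $\phi$ on $R'$. The points of $R$ are Slater points for $R'$, and the scalar Kuhn–Tucker theorem gives $\mu_j\ge0$ with

$$\phi'(x)=\sum_j\mu_j\gamma_j'(x),\qquad \mu_j(\gamma_j(x)+\delta)=0.$$

For $u\in R_x$ we have $\gamma_j'(x)(u-x)\ge-\gamma_j(x)$. Thus $fF_x(u)\ge\phi(x)+\delta\sum_j\mu_j>c$.

2. The set $\{fF_x>c\}$ is an open half-space or all of $X$, and $R_x$ is a compact subset of it. It therefore contains an $n$-simplex $\Delta$ with $R_x$ in its interior. Let $v_i$ be the vertices and $\lambda_i$ the barycentric coordinates of $\Delta$. Put $w_i=F_x(v_i)$, so that $f(w_i)>c$.

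Covering $\partial\Delta$ as in step 1, we find finitely many inequalities $\eta g_x\ge0$, $\eta\in K^*$, which define a nonempty polyhedron inside $\Delta$. By the affine form of Farkas' lemma,

$$\lambda_i=c_i+\eta_ig_x\qquad\text{with } c_i\ge0,\ \eta_i\in K^*.$$

3. Let $z$ be a lower bound of the $w_i$, and put $T=\sum_i(w_i-z)\otimes\eta_i\ge0$. Then

$$F_x-z=\sum_i\lambda_i\,(w_i-z)=\sum_ic_i(w_i-z)+Tg_x .$$

Comparing linear parts shows that $(x,T)\in\Omega$. Evaluating at $x$ gives $z\le L(x,T)\le d$. ∎

The next fact is known (see [13]); we include the short proof.

**Lemma (3.2).** *If $f$ spans an extreme ray of $K_0^*$, then for all $w_1,\dots,w_k\in Y_0$,*

$$\sup\{f(z)\mid z\le w_1,\dots,w_k\}=\min_if(w_i).$$

*Proof.* The function $\rho(y_1,\dots,y_k)=\inf\{f(y)\mid y\ge y_1,\dots,y_k\}$ is finite and sublinear. By the Hahn–Banach theorem it has a linear minorant $\sum f_i(y_i)$ which agrees with it at a prescribed point. Testing on nonpositive tuples and on constant tuples shows that $f_i\ge0$ and $\sum f_i=f$. Positive functionals are continuous, since $K_0$ is closed and generating. So $f_i=t_if$ with $t_i\ge0$ and $\sum t_i=1$. Hence $\rho(y_1,\dots,y_k)\le\max f(y_i)$. The reverse inequality is clear. Now put $y_i=-w_i$. ∎

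Together the lemmas show that, under (B),

$$f(d)\ge\min_RfF\qquad\text{if } d\in D^u \text{ and } f \text{ spans an extreme ray of } K_0^*. \tag{2}$$

**Theorem (3.3).** *If $K_0$ has interior points and (B) holds, then $D^u=F(R)^{lu}$. In particular, an optimal value of the DP is the infimum of $F(R)$.*

*Proof.* Let $d\in D^u$ and $z\in F(R)^l$. By (2), $f(d)\ge f(z)$ for all pure states $f$, so $d\ge z$ by the Krein–Milman theorem. The other inclusion is in (1). ∎

We now characterize the cones with complete duality.

**Theorem (3.4).** *For each $n\ge1$ the following are equivalent.*

a) *Complete duality holds in $n$ variables.*

b) *$S^{lu}=\operatorname{conv}S+K_0$ for every nonempty $S\subset Y_0$ with at most $n+1$ points.*

*If $K_0$ has interior points, they are also equivalent to:*

c) *Every face of $Q$ of dimension at most $n$ lies in the weak\* closure of the pure states.*

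*In that case complete duality holds for all $n$ if and only if the pure states are weak\* dense in $Q$.*

*Proof.* 1. Assume a). Let $R$ be an $n$-simplex, given by affine constraints, and let $F$ be an affine mapping taking its vertices onto $S$. Equality in (1) gives b).

2. Assume b), and let $d\in D^u$. The set $F(R)+K_0$ is convex, and it is closed because $F(R)$ is compact. If $d$ were outside it, some $f\in K_0^*$ would satisfy $f(d)<\min_RfF$. Take $w_0,\dots,w_n$ from Lemma (3.1). By b), $f(d)\ge\min f(w_i)>f(d)$, which is absurd. This proves a).

3. From now on $K_0$ has interior points. For finite nonempty $S$ put

$$U(S)=\{f\in Q\mid f(w)>0\text{ for all }w\in S\}.$$

By separation, $0\in\operatorname{conv}S+K_0$ if and only if $U(S)$ is empty. By Lemma (3.2) and the Krein–Milman theorem, $0\in S^{lu}$ if and only if $U(S)$ contains no pure state. After a translation, b) therefore becomes:

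b′) *If $S$ has at most $n+1$ points and $U(S)\neq\emptyset$, then $U(S)$ contains a pure state.*

The sets $U(S)$, for all finite $S$, form a base of the topology of $Q$. This proves the last assertion of the theorem.

4. Assume c), and let $f_0\in U=U(\{w_0,\dots,w_n\})$. On the compact convex set

$$\{f\in Q\mid f(w_i)=f_0(w_i),\ i=1,\dots,n\}$$

the function $f\mapsto f(w_0)$ attains its maximum at an extreme point $f_1$. Clearly $f_1\in U$. Let $W$ be the vector space of all $\varphi$ with $f_1\pm\varepsilon\varphi\in Q$ for some $\varepsilon>0$. The map $\varphi\mapsto(\varphi(w_1),\dots,\varphi(w_n))$ is injective on $W$, by the extremality of $f_1$. So the face $Q\cap(f_1+W)$ generated by $f_1$ has dimension at most $n$. By c), the open set $U$ contains a pure state.

5. Assume b′). Let $f_0$ lie in a face of dimension at most $n$, and let $N$ be an open neighborhood of $f_0$ in $Q$. Choose $u_1,\dots,u_n\in Y_0$ such that $f_0$ is the only point of that face which annihilates all of them. Then $f_0$ is an extreme point of

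$$Q'=\{f\in Q\mid f(u_1)=\dots=f(u_n)=0\}.$$

By Choquet's lemma, the open slices containing an extreme point of a compact convex set form a neighborhood base at that point. Hence there is a $w\in Y_0$ with $f_0(w)>0$ and $\{f\in Q'\mid f(w)\ge0\}\subset N$.

Put $u_0=-(u_1+\dots+u_n)$ and, for $t>0$,

$$S_t=\{w+tu_0,\dots,w+tu_n\},\qquad C_t=\{f\in Q\mid f\ge0\text{ on }S_t\}.$$

Averaging shows that $f(w)\ge0$ on $C_t$. It follows that the compact sets $C_t$ decrease as $t$ grows, and that their intersection is $\{f\in Q'\mid f(w)\ge0\}$. For large $t$ we thus have $f_0\in U(S_t)\subset C_t\subset N$. By b′), $N$ contains a pure state. This proves c). ∎

The equivalence of density with b) for all $n$ also follows from van Haandel's theorem. The dimension count in step 4 is that of Dubins [6]. For real symmetric matrices and $n=1$, statement b′) is Yuan's lemma [18].

## 4. Operator Algebras and Symmetric Cones

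Converse duality asks for less than complete duality. We shall see that for the standard ordering cones the two nevertheless break down at the same value of $n$.

**Lemma (4.1).** *Let $V\subset Y_0$ be a subspace of dimension $k+1\ge2$ which is spanned by $V\cap K_0$. If a base $S$ of $V\cap K_0$ has infimum $0$ in $Y_0$, then converse duality fails for all $n\ge k$.*

*Proof.* Take $Y=V$ and $K=V\cap K_0$. Let $F=g$ be an affine bijection of $\mathbb R^k$ onto the affine hull of $S$. Then (B) holds and $F(R)=S$. The inclusion $T:V\to Y_0$ is dual feasible with value $0$, which is optimal by weak duality. But $0\notin S$. ∎

If $2\le\dim Y_0<\infty$ we may take $V=Y_0$, since every pure state vanishes somewhere on $S$. So, apart from the real line, converse duality in all numbers of variables can occur only in infinite dimensions.

It does occur for the cone $\{(t,y)\mid t\ge\|y\|\}$ in $\mathbb R\oplus\ell^2$, by Theorem (3.4), because the unit sphere of $\ell^2$ is weakly dense in the ball. The same cone shows that $X$ cannot be allowed to be an arbitrary Banach space. With $X=\ell^2$ and $F(x)=g(x)=(1,x)$, the proof of Lemma (4.1) gives a solvable DP and an unsolvable PP.

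For a von Neumann algebra $M$ and $1\le p\le\infty$, let $L^p(M)$ denote the self-adjoint part of Haagerup's $L^p$-space with its usual cone. For $p=\infty$ this is the self-adjoint part of $M$. For $M=B(H)$ and $p<\infty$ it is that of a Schatten class. If $1<p<\infty$, it satisfies all the assumptions made on $Y_0$ in [16]. We use two known results.

α) Let $0\neq y\in L^p(M)$ be positive with support $s$, where $p<\infty$. Then $b\mapsto y^{1/2}by^{1/2}$ is an order isomorphism of the self-adjoint part of $sMs$ onto $\{w\mid -\lambda y\le w\le\lambda y\text{ for some }\lambda>0\}$ (see [17]).

β) In a unital, prime, antiliminal C\*-algebra the pure states are weak\* dense in the state space ([8]; [5, 11.2.4]). A factor of type II or III is such an algebra. Indeed, every factor is prime, and a nonzero abelian positive element would have a nonzero abelian spectral projection.

For Euclidean Jordan algebras we refer to [7]. The Peirce constant $a$ equals $1$, $2$, $4$ for the real, complex and quaternionic Hermitian matrices. It equals $8$ for the exceptional algebra and $k-2$ for the Lorentz cone in $\mathbb R^k$.

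**Theorem (4.2).** *Complete duality and converse duality each hold in $n$ variables exactly for the following values of $n\geq 1$. Here $1\le p\le\infty$.*

| $Y_0$ | values of $n$ |
|---|---|
| simple Euclidean Jordan algebra of rank $\ge2$, with its cone of squares | $n\le a$ |
| $L^p(M)$, $M\ne\mathbb C$ a factor of type I | $n\le2$ |
| $L^p(M)$, $M$ a factor of type II or III | all |
| $L^p(M)$, $M$ not a factor | none |

*Proof.* It suffices to prove complete duality for the listed $n$ and to disprove converse duality for the others.

1. In a simple Euclidean Jordan algebra, the nonzero faces of the cone are the cones of the Peirce subalgebras $V(c,1)$, with $c$ a nonzero idempotent. If $c$ has rank $j$, then $\dim V(c,1)=j+aj(j-1)/2$. So a face of $Q$ is a point or has dimension at least $a+1$. Hence c) holds for $n\le a$.

2. Let $M$ be a factor. By α), every finite subset of $L^p(M)$, $p<\infty$, lies in a subspace order isomorphic to the self-adjoint part of a corner $sMs$. This corner is a factor of type I, II or III according as $M$ is. A relation $d\in S^{lu}$ remains true in any subspace containing $S$ and $d$. It is therefore enough to verify b) for $p=\infty$.

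For types II and III this follows from β) and Theorem (3.4). For $M=B(H)$ we check b′) with $n=2$. Convex combinations of vector states are dense in $Q$, so a nonempty $U(S)$ contains one. Compress $S$ to the span of the finitely many vectors involved. Step 1 with $a=2$ then yields a vector state in $U(S)$. (This is trivial if the span is a line.)

3. For the counterexamples we use Lemma (4.1). If $M$ is not a factor, take a central projection $c\ne0,1$ and nonzero positive elements $q_1=cq_1$ and $q_2=(1-c)q_2$. If $z\le q_1,q_2$, then $cz\le0$ and $(1-c)z\le0$. So the segment $[q_1,q_2]$ has infimum $0$, and the lemma applies with $k=1$.

If $M=B(H)$, let $V$ consist of the self-adjoint operators supported on a fixed two-dimensional subspace. Let $S$ be the set of its positive elements of trace one. Every $\xi\in H$ is annihilated by a rank one projection in $S$. So a lower bound $z$ of $S$ satisfies $\langle z\xi,\xi\rangle\le0$ for all $\xi$. The lemma applies with $k=3$.

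In the Jordan case take $V=V(c,1)$ with $c$ of rank two, and define $S$ in the same way. Let $P$ be the quadratic representation. The orthogonal projection $P(c)$ onto $V$ is the limit of the cone automorphisms $P(c+\varepsilon(1-c))$. Hence it maps each primitive idempotent $f$ to an element of rank at most one. That element, and with it $f$, is orthogonal to a primitive idempotent of $V$. So $\langle f,z\rangle\le0$ for every lower bound $z$ of $S$, and $\inf S=0$. The lemma applies with $k=a+1$. ∎

## 5. Scalar Constraints

In the first two rows of the table, restricting the constraints to be scalar gains exactly one variable.

**Theorem (5.1).** *Let $Y_0$ be a simple Euclidean Jordan algebra of rank at least two, or let $Y_0=L^p(B(H))$ with $\dim H\ge2$ and $a=2$. For problems with scalar constraints satisfying (B), converse duality holds if and only if $n\le a+1$. If in addition $F$ is required to be affine, it holds for all $n$.*

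*Proof.* 1. Let $(x_1,T)$ solve the DP with value $d$, where $T=(q_1,\dots,q_m)$. Put $J=\{j\mid q_j\ne0\}$. Let $\ell_j$ be the components of $g_{x_1}$, and let $G=F-F_{x_1}$. Then $G$ is convex, $G\ge0$, $G(x_1)=0$, and

$$F-d=G+\sum_{j\in J}\ell_j\,q_j,\qquad \ell_j\ge0\text{ on }R. \tag{3}$$

We have to show that the compact convex set $R_0=\{x\in R\mid\ell_j(x)=0,\ j\in J\}$ meets the closed convex set $Z=\{x\mid G(x)=0\}$.

Let $\mathcal E$ be the set of functionals given by the primitive idempotents, respectively by the unit vectors of $H$. They span extreme rays of $K_0^*$ and determine the order. The subset

$$\mathcal E'=\{f\in\mathcal E\mid f(q_j)>0\text{ for all } j\in J\}$$

is norm dense in $\mathcal E$. In the Jordan case this holds because $\mathcal E$ is a connected analytic manifold on which each $f\mapsto f(q_j)$ is a nonzero analytic function. In the other case the excluded vectors lie in finitely many proper closed subspaces. So $\mathcal E'$ also determines the order.

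By (2) and (3), for each $f\in\mathcal E'$ there is an $x_f\in R_0$ with $fG(x_f)=0$. In particular $R_0\ne\emptyset$. If $F$ is affine, then $Z=X$ and we are done.

2. Let $n\le a+1$, and suppose that $R_0\cap Z=\emptyset$. Then a hyperplane $E$ strictly separates the two sets. For $f\in\mathcal E'$, the nonnegative convex function $fG$ vanishes on the segment $[x_1,x_f]$, which crosses $E$. The crossing points form a bounded set, so they lie in an $(n-1)$-simplex $\Delta\subset E$.

Every lower bound $z$ of $G(\Delta)$ now satisfies $f(z)\le0$ for all $f\in\mathcal E'$. Thus $0\in G(\Delta)^{lu}$. Since $n-1\le a$, Theorem (4.2) and (1) give a point $x\in\Delta$ with $G(x)\le0$. (For $n=1$, $\Delta$ is a point and this is immediate.) Then $x\in Z\cap E$, a contradiction.

3. Let $V$ and $S$ be as in step 3 of the proof of Theorem (4.2). Take $X=V$, so that $n=a+2$. Let $F(x)=x^2$, and let $R$ be a simplex, given by affine constraints, which contains $S$ but not $0$. The mapping $F$ is convex, since

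$$\lambda x^2+(1-\lambda)y^2-(\lambda x+(1-\lambda)y)^2=\lambda(1-\lambda)(x-y)^2 .$$

The set $F(R)\subset K_0$ contains the primitive idempotents of $V$, whose convex hull is $S$. So $\inf F(R)=0$, and $(0,0)\in\Omega$ solves the DP. But $0\notin F(R)$. Idle variables extend the example to larger $n$. ∎

Finally we ask for both directions at once. Say that *direct duality* holds if the following is true for every problem with scalar constraints which satisfies (B) and Slater's condition: whenever $x_0$ solves the PP, there is a $T$ with $(x_0,T)\in\Omega$ and $L(x_0,T)=F(x_0)$.

Up to affine homeomorphism there is exactly one metrizable Choquet simplex, other than a point, whose extreme points are dense [14]. It is the Poulsen simplex $\Pi$.

**Theorem (5.2).** *Let $Y_0$ be separable and let $K_0$ have interior points. Direct duality and complete duality both hold in every number of variables if and only if $Y_0$ is order isomorphic to $\mathbb R$ or to the space $A(\Pi)$ of continuous affine functions on $\Pi$.*

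*Proof.* We first check that direct duality is equivalent to the Riesz interpolation property. This is classical in substance; the test problem is the square of Namioka and Phelps [15].

Assume direct duality, and let $y_1,y_2\le z_1,z_2$. On the three-dimensional space $\{s_1+s_2=t_1+t_2\}\subset\mathbb R^4$, minimize

$$F=t_1z_1+t_2z_2-s_1y_1-s_2y_2\qquad\text{subject to}\qquad s_i\ge0,\quad t_j\ge0,\quad 1-s_1-s_2\ge0 .$$

Since $(s_1+s_2)F=\sum s_it_j(z_j-y_i)$, the origin is optimal. Equality of the values forces the last multiplier to vanish. So $F=\sum s_iq_i+\sum t_jr_j$ with $q_i,r_j\ge0$. Hence $y_i+q_i=z_j-r_j$ for all $i,j$, and this common value lies between the $y_i$ and the $z_j$.

Conversely, assume interpolation, and let $x_0$ solve the PP. We need $q_j\ge0$ with $F'(x_0)=\sum q_j\otimes g_j'(x_0)$, the sum being taken over the active constraints. This is a finite system of linear inequalities with real coefficients and unknowns in $Y_0$. Fourier–Motzkin elimination is valid in a directed space with interpolation. It reduces solvability to finitely many conditions $b_k\ge0$, where the $b_k$ are fixed linear combinations of the partial derivatives of $F$ at $x_0$. For each $f\in K_0^*$ the corresponding real system is solvable, by the Kuhn–Tucker theorem for $fF$. So $f(b_k)\ge0$ for all such $f$, and $b_k\ge0$.

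Since $K_0$ is normal, the norm of $Y_0$ is equivalent to the order unit norm. Hence $Y_0$ is order isomorphic to $A(Q)$, and it has the interpolation property exactly when $Q$ is a Choquet simplex [1, Chapter II]. Separability makes $Q$ metrizable. By Theorem (3.4), complete duality for all $n$ means that the extreme points of $Q$ are dense. So both properties hold exactly when $Q$ is a point or $\Pi$. ∎
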